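# Data-Driven Multistage Stochastic Linear Programming: The Exact Minimax Rate and the Limits of Kernel Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the first-stage decision of a $T$-stage stochastic linear program can be learned from $N$ trajectories of an unknown Markov process on $[0,1]^p$. Consecutive parameters are assumed to have an $s$-Hölder joint density bounded away from zero. The decision dimension, stage costs, diameters and Lipschitz constants are bounded, and $T\ge3$ is at most a small power of $N$. The minimax suboptimality is then, up to constant factors,
$$T\,N^{-\frac{s}{2s+p}}(\log N)^{-\frac{s+p}{2s+p}}.$$
For $s=2$, this improves the guarantee $\widetilde O(T^{3/2}N^{-2/(p+4)})$ of Park, Jia and Hanasusanto and shows that no further improvement is possible. The rate is faster than the rate at which conditional expectations can be estimated. It is attained by a debiased dynamic program, which uses convexity to reduce the unknown transition law at each state to the coefficients of one cut. Kernel-weighted scenario trees cannot attain it with any preassigned bandwidth. Finally, the polyhedral distributionally robust version of these trees, with the suggested scaling of bandwidth and radius, is inconsistent for every $p\ge4$.

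**Keywords** multistage stochastic linear program · Markov dependence · minimax rate · bias correction · distributionally robust optimization

## 1 Introduction

In multistage stochastic linear programming (MSLP), a decision taken today is judged by its immediate cost and by the expected cost of the best response to later events. Stochastic dual dynamic programming [10] solves large problems of this kind once a distribution has been specified. Often, however, only historical trajectories are available. Even with a known distribution, conditional sampling produces scenario trees whose size is exponential in the horizon [13].

Park, Jia and Hanasusanto [9] address both difficulties for Markovian parameters. They connect $N$ observed trajectories into a recombining tree, with Nadaraya–Watson weights as transition probabilities. For twice differentiable densities, they bound the suboptimality of the first-stage decision by $\widetilde O(T^{3/2}N^{-2/(p+4)})$, with the problem constants held fixed. They also regularize the tree by distributionally robust optimization (DRO) over a polyhedral set. Park and Hanasusanto [8] later obtained the sample complexity $\widetilde O(T^{p+3}\epsilon^{-p-2})$ from two long trajectories under Lipschitz assumptions. These are upper bounds for particular schemes. Recent lower bounds concern inventory control [11], policy learning [15] and static linear problems [16].

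Since $N^{-2/(p+4)}$ is the optimal regression rate [14], one might expect it to be optimal here too. However, a first-stage decision needs only an *average* of later optimal values, and averages of nonsmooth functions admit bias correction. Lepski, Nemirovski and Spokoiny [7] showed this for the $L_1$ norm of a signal in white noise, using polynomial approximation and moment matching; see also Cai and Low [1]. Han, Jiao and Mukherjee [5] proved that the resulting rate $(N\log N)^{-s/(2s+1)}$ is sharp over Besov classes with finite integrability index. Koch et al. [6] apply the same tools to the value of a binary treatment rule.

Those works average a known function of one unknown mean. In an MSLP, each optimal value depends on an entire unknown conditional distribution, and these optimizations are nested $T$ times. We show that a logarithmic gain survives and determine it exactly. Table 1 summarizes the case studied in [9].

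**Table 1** First-stage suboptimality for smoothness $s=2$

| Scheme | Bound | Source |
|---|---|---|
| Kernel tree | $\widetilde O(T^{3/2}N^{-2/(p+4)})$ | [9] |
| Debiased dynamic program | $O(TN^{-2/(p+4)}(\log N)^{-(p+2)/(p+4)})$ | Theorem 1 |
| Every scheme | $\Omega(TN^{-2/(p+4)}(\log N)^{-(p+2)/(p+4)})$ | Theorem 2 |
| Kernel tree, $T=3$ | $\Omega(N^{-2/(p+4)})$ | Proposition 1 |
| Polyhedral DRO, suggested scaling, $T=3$ | $\Omega(\min\{1,N^{(p-4)/(2p+8)}\})$ | Proposition 2 |

Under the assumptions of Section 2.1, our contributions are the following.

1. We find the minimax rate in $N$ and $T$ with no logarithmic gap, for every $s>0$ and for $T$ up to an explicit power of $N$. The upper bound allows randomness in all coefficients of the linear programs.
2. We prove that, after a crude pilot estimate, the unknown transition law affects a Bellman update only through $d+1$ numbers, up to a second-order error. Here $d$ is the decision dimension. A time-reversal argument lets all stages use the same trajectories, which yields the linear dependence on $T$.
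3. We show that kernel trees miss the optimal rate, and that the polyhedral DRO scheme of [9] need not converge to an optimal decision when $p\ge4$.

**Notation and terminology.** Let $\Xi=[0,1]^p$, and let $\|\cdot\|$ be the Euclidean norm. For $s>0$, put $\ell=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. We write $\operatorname{osc}=\sup-\inf$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the meaning of "large $N$" depend only on the parameters $(s,p,d,M)$ below. Minimizers are selected measurably.

## 2 Problem Statement

The initial data $x_0,\xi_1$ are deterministic. For $t\ge2$, the coefficients $c_t,b_t,A_t,B_t$ are known Borel functions of a random vector $\xi_t\in\Xi$. Given known polytopes $\mathcal Z_t\subset\mathbb R^d$, with $\mathcal Z_0=\{x_0\}$, define
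$$\mathcal X_t(z,\xi)=\{x\in\mathcal Z_t:A_t(\xi)x+B_t(\xi)z\le b_t(\xi)\}.$$
Let $f_t(\cdot\mid\xi)$ be the density of $\xi_{t+1}$ given $\xi_t=\xi$. The cost-to-go functions are
$$Q_t(z,\xi)=\min_{x\in\mathcal X_t(z,\xi)}\Big\{c_t(\xi)^\top x+\int Q_{t+1}(x,\eta)f_t(\eta\mid\xi)\,d\eta\Big\},\tag{2.1}$$
where the integral is omitted for $t=T$. Write $F(x)$ for the objective in (2.1) at $t=1$. As in [9], a feasible first-stage decision is evaluated by
$$\operatorname{Sub}(\hat x_1)=F(\hat x_1)-\min_{x\in\mathcal X_1(x_0,\xi_1)}F(x).$$

### 2.1 Assumptions

Fix $s>0$, integers $p\ge1$ and $d\ge4$, and $M\ge4$. Problems with fewer variables are included by padding with zeros.

(**A1**) **Markovian data.** The process $(\xi_t)$ is Markov. We observe $N$ independent trajectories $(\xi^i_t)_{t\le T}$.

(**A2**) **Smooth densities.** For $2\le t<T$, the joint density $\pi_t$ of $(\xi_t,\xi_{t+1})$ satisfies $\pi_t\ge1/M$ and $\|\pi_t\|_{C^s}\le M$ on $\Xi^2$.

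(**A3**) **Recourse and boundedness.** The set $\mathcal X_t(z,\xi)$ is nonempty for all $z\in\mathcal Z_{t-1}$ and all $\xi$. Each $\mathcal Z_t$ has diameter at most $M$, and $|c_t(\xi)^\top x|\le M$ on $\mathcal Z_t$.

(**A4**) **Lipschitz cost-to-go.** For every choice of transition densities in (2.1), each $Q_t(\cdot,\xi)$ is $M$-Lipschitz on $\mathcal Z_{t-1}$.

For $s=2$, these are quantitative versions of the conditions in [9], on a cube. Suppose that $T$ is fixed, the $A_t$ are deterministic, and the $c_t,B_t$ are bounded. Then (A4) holds for some $M$ by Hoffman's lemma, as in [9, Lemma 1]. Keeping $M$ fixed as $T$ grows follows the convention behind the exponent $3/2$ in [9].

An *instance* is a program and a distribution satisfying (A1)–(A4). A *scheme* is a possibly randomized rule that returns a feasible $\hat x_1$ from the program, the parameters $(s,p,d,M)$ and the data.

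### 2.2 Out-of-Sample Performance Guarantees

Set
$$r_N=\frac{1}{\log N}\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+p}},\qquad \alpha=\frac{s^2}{2(s+p)(2s+p)}.$$

**Theorem 1 (Upper Bound)** *For large $N$ and $3\le T\le N^\alpha$, there is a scheme such that, on every instance, $\operatorname{Sub}(\hat x_1)\le CTr_N$ with probability at least $1-1/N$.*

**Theorem 2 (Lower Bound)** *For large $N$ and $3\le T\le N^\alpha$, every scheme has an instance on which $\operatorname{Sub}(\hat x_1)\ge cTr_N$ with probability at least $1/3$.*

We prove Theorem 2 next and Theorem 1 in Section 3.

### 2.3 A Hard Problem

An investor buys trading capacity at a known price $\beta\in[0,1]$. The decision
$$x_t=(w_t,u_t,v_t,o_t)\in\mathcal Z_t=[0,1]\times[-1,1]^2\times[0,1]$$
records the capacity, the new position, the previous position and an order for extra capacity. The first stage chooses $x_1=(w_1,0,0,0)$ at cost $\beta w_1$. Let $y(\xi)=2\xi^{(1)}-1$, where $\xi^{(1)}$ is the first coordinate. Each later stage has
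$$\text{cost }\ o_t-y(\xi_t)v_t,\qquad\text{constraints }\ v_t=u_{t-1},\quad |u_t|\le w_t\le w_{t-1}+o_t.\tag{2.2}$$
Assumption (A3) is immediate. For any transition densities, $Q_t$ has the form
$$-y(\xi_t)u_{t-1}+\min_{|u|\le w\le1}\{(w-w_{t-1})_++\text{a function of }(w,u,\xi_t)\}.$$
It is therefore $\sqrt2$-Lipschitz in $x_{t-1}$, and (A4) holds.

Let $\xi_2$ be uniform, and let $f_t(\eta\mid\xi)=1+m_t(\xi)y(\eta)$ for $2\le t<T$.

**Lemma 1** *If $\sum_t\|m_t\|_\infty\le1$, then*
$$F(x_1)=(\beta-V)w_1,\qquad V=\frac13\sum_{t=2}^{T-1}\mathbb E|m_t(\xi_t)|.$$

*Proof* Let $V_t(\xi)=\frac13\mathbb E[\sum_{\tau=t}^{T-1}|m_\tau(\xi_\tau)|\mid\xi_t=\xi]\in[0,1]$. We claim that $Q_t=-y(\xi_t)u_{t-1}-w_{t-1}V_t(\xi_t)$. This holds at $t=T$. Suppose it holds at $t+1$. Since $\mathbb E[y(\xi_{t+1})\mid\xi_t]=m_t(\xi_t)/3$, minimizing over $u$ leaves $(w-w_{t-1})_+-wV_t(\xi_t)$. This is minimized at $w=w_{t-1}$. ∎

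Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^p$, with $|\psi|\le1$ and $\int\psi=0$. For an integer $1/h$, divide $\Xi$ into cubes $I$ of side $h$. Let $\psi_I$ be the copy of $\psi$ on $I$ obtained by rescaling its argument. We use
$$m_t=a\sum_I\vartheta_{t,I}\psi_I,\qquad a=c_0h^s,\qquad|\vartheta_{t,I}|\le1.\tag{2.3}$$
Since $\int m_t=0$, every $\xi_t$ with $t\ge2$ is uniform, so $\pi_t(\xi,\eta)=1+m_t(\xi)y(\eta)$. The bumps have disjoint supports, and $\|m_t\|_{C^s}\le Cc_0$. Thus (A2) holds for a small constant $c_0\le1/2$. Moreover,
$$V=\tfrac13ah^p\|\psi\|_1\sum_{t,I}|\vartheta_{t,I}|.\tag{2.4}$$

*Proof of Theorem 2* We use the moment-matching method of [7]. By [1, Lemma 1] and Bernstein's theorem on the approximation of $|x|$, the following holds for each even $K\ge2$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ such that $\int|\vartheta|\,d(\nu_1-\nu_0)\ge c/K$.

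Let $K$ be the least even integer above $10\log N$, and let $1/h=\lceil(N/\log N)^{1/(2s+p)}\rceil$. Then $Na^2h^p\le\log N$, and $Ta\le1$ for large $N$. Under hypothesis $k\in\{0,1\}$, draw all coefficients in (2.3) independently from $\nu_k$.

We first compare the distributions of the data. Fix all coefficients except $\vartheta=\vartheta_{t,I}$, and let $P_\vartheta$ be the law of one trajectory. Then
$$\frac{dP_\vartheta}{dP_0}=1+\vartheta Z,\qquad Z=a\psi_I(\xi_t)y(\xi_{t+1}).$$
Under $P_0$, the variable $Z$ has mean zero and variance $\sigma^2\le a^2h^p$. Consequently,
$$\Big\|\int\frac{dP_\vartheta^{N}}{dP_0^{N}}\,d(\nu_1-\nu_0)\Big\|^2_{L^2(P_0^N)}
=\sum_{j>K}\binom Nj\sigma^{2j}\Big(\int\vartheta^jd(\nu_1-\nu_0)\Big)^2
\le4\sum_{j>K}\Big(\frac{eN\sigma^2}{j}\Big)^j\le4\cdot2^{-K}.$$
Changing the prior of one coefficient therefore changes the law of the data by at most $2^{-K/2}\le N^{-3}$ in total variation. There are at most $N^2$ coefficients. Changing them one at a time shows that the two hypotheses are within total variation distance $1/N$.

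By (2.4), the means of $V$ under the two hypotheses differ by $\Lambda\ge cTa/K\ge cTr_N$. Both variances are at most $Ta^2h^p=o(\Lambda^2)$. Let $\beta$ be the midpoint of the means. With probability $1-o(1)$, we have $V\le\beta-\Lambda/4$ under hypothesis 0 and $V\ge\beta+\Lambda/4$ under hypothesis 1.

On these events, choosing $\hat w_1>1/2$ under hypothesis 0, or $\hat w_1\le1/2$ under hypothesis 1, costs at least $\Lambda/8$. The probabilities of these two choices sum to at least $1-1/N$. Under one prior, the loss is thus at least $\Lambda/8$ with probability at least $1/2-o(1)$. The same is then true for some fixed coefficients. ∎

## 3 Debiased Dynamic Programming

Split the trajectories into three blocks of size $\lfloor N/3\rfloor$. The first defines a crude pilot problem. The second locates a correction to that problem, and the third removes the bias of the correction. Using a pilot whose squared error is negligible is a standard idea in functional estimation; see [12].

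### 3.1 The Pilot Problem

For $q\in\{p,2p\}$ and dyadic $h$, divide $[0,1]^q$ into cubes of side $h$. Let $\mathcal K_h$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each cube. It vanishes unless its two arguments lie in the same cube. Scaling and Taylor's theorem give
$$|\mathcal K_h|\le Ch^{-q},\qquad\Big|\int\mathcal K_h(\xi,\xi')g(\xi')\,d\xi'-g(\xi)\Big|\le C\|g\|_{C^s}h^s.\tag{3.1}$$

Put $\delta=(\log N/N)^{s/(2s+2p)}$. The condition $T\le N^\alpha$ gives, for large $N$,
$$T\delta^2\le r_N,\qquad T\delta\le1.\tag{3.2}$$
Take a dyadic $b$ within a factor two of $\delta^{1/s}$. Let $\hat\pi_t$ be the first-block average of $\mathcal K_b(\cdot,(\xi^i_t,\xi^i_{t+1}))$, truncated to $[1/M,M]$. Define
$$g_t(\xi)=\int\pi_t(\xi,\eta)\,d\eta,\qquad\hat g_t(\xi)=\int\hat\pi_t(\xi,\eta)\,d\eta,\qquad\hat f_t(\eta\mid\xi)=\frac{\hat\pi_t(\xi,\eta)}{\hat g_t(\xi)},$$
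and let $\hat f_1(\cdot\mid\xi_1)=\hat g_2/\int\hat g_2$.

Let $\hat Q_t$ solve (2.1) with these densities. To avoid selecting subgradients, we use its Moreau envelope
$$G_t(x,\xi)=\min_{x'\in\mathcal Z_{t-1}}\Big\{\hat Q_t(x',\xi)+\frac N2\|x-x'\|^2\Big\}.$$

**Lemma 2 (Pilot Accuracy)** *For $2\le t\le T$, the function $G_t$ is convex and continuously differentiable in $x$. On $\mathcal Z_{t-1}\times\Xi$, it satisfies $\|\nabla_xG_t\|\le2M$ and $\operatorname{osc}G_t\le C$. There is a first-block event $\mathcal E$ of probability at least $1-N^{-2}$ on which, for all stages and arguments,*
$$|f_t/\hat f_t-1|\le C\delta,\qquad|g_t/\hat g_t-1|\le C\delta,\qquad|Q_t-G_t|\le CT\delta.$$

The proof is in Appendix A.1. The scheme will estimate the averaged pilot error
$$W_t(z,\xi_-)=\int(Q_t-G_t)(z,\xi)f_{t-1}(\xi\mid\xi_-)\,d\xi,$$
where $\xi_-$ denotes the parameter at stage $t-1$. This function is $3M$-Lipschitz in $z$.

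### 3.2 Reduction to One Cut

Fix $2\le t<T$, $z\in\mathcal Z_{t-1}$ and $\xi\in\Xi$. Abbreviate $f=f_t(\cdot\mid\xi)$, $\hat f=\hat f_t(\cdot\mid\xi)$, $G=G_{t+1}$ and $\mathcal X=\mathcal X_t(z,\xi)$. Let $\bar x$ minimize
$$H(x)=c_t(\xi)^\top x+\int G(x,\eta)\hat f(\eta)\,d\eta$$
over $\mathcal X$, and define
$$\Gamma(\eta)=\big(G(\bar x,\eta),\nabla_xG(\bar x,\eta)\big),\qquad\theta=\int\Gamma\,(f-\hat f)\in\mathbb R^{d+1}.$$
Thus $\theta$ is the error in the intercept and slope of the expected cut at $\bar x$. On $\mathcal E$, Lemma 2 gives $\|\theta\|\le C\delta$.

**Lemma 3 (One Cut Suffices)** *Let $\hat W$ be continuous on $\mathcal Z_t$, with $|\hat W-W_{t+1}(\cdot,\xi)|\le\varepsilon$. The function*
$$\phi(\theta')=\min_{x\in\mathcal X}\{H(x)+\hat W(x)+\theta'^\top(1,x-\bar x)\}\tag{3.3}$$
*is $(1+M)$-Lipschitz. On $\mathcal E$, it satisfies $|Q_t(z,\xi)-\phi(\theta)|\le\varepsilon+CT\delta^2$.*

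The proof separates a linear term from a nonnegative Bregman remainder. Carmon, Livni and Yehudayoff [3] use such a decomposition to analyze empirical risk minimization.

*Proof* The Lipschitz bound follows from (A3). By convexity,
$$R(x,\eta)=G(x,\eta)-\Gamma(\eta)^\top(1,x-\bar x)\ge0.$$
Optimality of $\bar x$ gives, for $x\in\mathcal X$,
$$D(x):=H(x)-H(\bar x)=\nabla H(\bar x)^\top(x-\bar x)+\int R(x,\cdot)\hat f\ \ge\int R(x,\cdot)\hat f.$$
Since the pilot has small *relative* error, it follows that
$$\Big|\int R(x,\cdot)(f-\hat f)\Big|\le C\delta D(x).\tag{3.4}$$

Put $L(x)=W_{t+1}(x,\xi)+\theta^\top(1,x-\bar x)$, so that $\|L\|_\infty\le CT\delta$. The true objective in (2.1) equals
$$H(\bar x)+D(x)+L(x)+\int R(x,\cdot)(f-\hat f).$$
Let $\Psi(\tau)=\min_{\mathcal X}\{(1+\tau)D+L\}$. By (3.4), the number $Q_t(z,\xi)-H(\bar x)$ lies between $\Psi(-C\delta)$ and $\Psi(C\delta)$.

For $|\tau|\le1/2$, comparison with $\bar x$ shows that every minimizer defining $\Psi(\tau)$ has $D\le4\|L\|_\infty$. Hence $|\Psi(\tau)-\Psi(0)|\le4|\tau|\|L\|_\infty$. Finally, $|H(\bar x)+\Psi(0)-\phi(\theta)|\le\varepsilon$. ∎

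### 3.3 Bias Correction and Averaging

We now need an estimate of $\phi(\theta)$ with small bias. Its variance may be large, because the preceding stage averages it over $\xi$. The next lemma combines unbiased estimation of an approximating polynomial [1,7] with a telescoping sum over resolutions, as in multilevel Monte Carlo [4]. Finer resolutions are noisier and receive lower degrees.

For an integer $K\ge2$, let $J$ be the least integer with $2^{-Js}\le1/K$. Set $k_j=\lceil6K2^{-js/2}\rceil$ for $0\le j\le J$, and $R_s=(1-2^{-s})^{-1}$. Then
$$J\le C\log K,\qquad k_j\ge c\sqrt K,\qquad\sum_j(1+j)k_j\le CK.\tag{3.5}$$

**Lemma 4 (Bias Correction)** *Let $a>0$ and $\rho\ge1$, and let $\varphi:\mathbb R^{d+1}\to\mathbb R$ be $\rho$-Lipschitz with $\varphi(0)=0$. There is a function $Y$ of vectors $(U_{j,l})_{0\le j\le J,\,1\le l\le k_j}$, constructed from $\varphi,a,K$, with the following property. Suppose that the $U_{j,l}$ are independent and that, for some vectors $\Delta_j$,*
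$$\|\Delta_j\|\le a2^{-js},\qquad\|\mathbb EU_{j,l}-\Delta_j\|\le ae^{-(R_s+1)K},\qquad\mathbb E\|U_{j,l}\|^2\le\rho^2a^22^{jp}.\tag{3.6}$$
*Then $|\mathbb EY-\varphi(\sum_j\Delta_j)|\le Ca/K$ and $\mathbb EY^2\le a^2e^{CK}$, where $C$ may also depend on $\rho$.*

Estimates on different cubes are dependent, because an observation can fall in only one cube. This costs only a constant in Hoeffding's inequality.

**Lemma 5 (Averaging over Cells)** *Let $X^1,\dots,X^n$ be independent random points of $\Xi$. Let $\mathcal I$ be a finite measurable partition with $\mathbb P(X^i\in I)\le1/2$ for all $i,I$. Write $X^i_I=X^i$ if $X^i\in I$, and $X^i_I=*$ otherwise. If $Z_I$ is a function of $(X^i_I)_{i\le n}$ with $|Z_I|\le B$, then for $u>0$,*
$$\mathbb P\Big(\Big|\sum_I(Z_I-\mathbb EZ_I)\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{10|\mathcal I|B^2}\Big).$$

The two lemmas are proved in Appendices A.2 and A.3.

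### 3.4 The Scheme and Its Analysis

Let $h$ be the least dyadic number at or above $(\log N/N)^{1/(2s+p)}$. Fix $\gamma>0$ so small that, for large $N$,
$$N^{3\gamma}h^p\le1,\qquad N^\gamma h^s\le\delta.\tag{3.7}$$
Put $a=C_1h^s$ and $K=\lfloor\kappa\log N\rfloor$. We will first choose $C_1$ and a second constant $C_2$ large, and then choose $\kappa\le1$ small. Note that $a/K\le Cr_N$.

In the third block, form disjoint groups indexed by the pairs $(j,l)$ of Lemma 4. By (3.5), each group can contain at least $cN/\log N$ trajectories. The same groups are used at every stage. Let $\mathcal N_t$ be a $1/N$-net of $\mathcal Z_t$ with at most $CN^d$ points.

**Algorithm 1: Debiased dynamic programming**

Set $\hat W_T=0$. For $t=T-1,\dots,2$, perform steps 1–4 for all $z\in\mathcal N_{t-1}$ and $\xi\in\Xi$, and then perform step 5.

1. Form $\Gamma$ and $\phi$ as in Section 3.2, with $\hat W=\hat W_{t+1}(\cdot,\xi)$. For $0\le j\le J$, set
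$$\chi(\eta)=\frac{\Gamma(\eta)-\int\Gamma\hat f}{\hat g_t(\xi)},\qquad S^i_j=\mathcal K_{2^{-j}h}(\xi,\xi^i_t)\,\chi(\xi^i_{t+1}).$$
2. Let $\bar\mu$ be the second-block average of $S^i_0$, projected onto the ball of radius $C_2\delta$ about zero.
3. Let $U_{j,l}$ be the average of $S^i_j-S^i_{j-1}$ over group $(j,l)$, where $S^i_{-1}=\bar\mu$.
4. Compute $Y$ from Lemma 4 for $\varphi=\phi(\bar\mu+\cdot)-\phi(\bar\mu)$. Let $\bar Y$ be its truncation to $[-aN^\gamma,aN^\gamma]$. Set $\tilde Q_t(z,\xi)=\phi(\bar\mu)+\bar Y$.
5. Define
$$\hat W_t(x,\xi_-)=\min_{z\in\mathcal N_{t-1}}\Big\{\int(\tilde Q_t-G_t)(z,\xi)\hat f_{t-1}(\xi\mid\xi_-)\,d\xi+3M\|x-z\|\Big\}.$$

Return a feasible minimizer $\hat x_1$ of $\hat F(x)=c_1^\top x+\bar G_2(x)+\hat W_2(x,\xi_1)$, where $\bar G_2(x)$ is the second-block average of $G_2(x,\xi^i_2)$.

*Proof of Theorem 1* Condition on the first block and assume $\mathcal E$. Let $\varepsilon_t=\sup|\hat W_t-W_t|$. Since $\hat Q_T=Q_T$, we have $\varepsilon_T\le M^2/(2N)$. We show that, with high probability,
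$$\varepsilon_t\le(1+C\delta)\varepsilon_{t+1}+Cr_N\qquad(2\le t<T).\tag{3.8}$$

*Step 1: the target of the correction.* Fix $(t,z,\xi)$. The function $\chi$ depends only on the first block, and $\|\chi\|\le C$. Hence each coordinate of
$$\mu(\xi')=\int\chi(\eta)\pi_t(\xi',\eta)\,d\eta$$
has $C^s$ norm at most $C$. Moreover, $\mu(\xi)=\theta\,g_t(\xi)/\hat g_t(\xi)$. With $\mu_j=\mathbb ES^i_j$, Lemma 2 and (3.1) give
$$\|\mu_j-\mu(\xi)\|\le Ch^s2^{-js},\qquad\|\mu_J-\theta\|\le C(h^s/K+\delta^2).\tag{3.9}$$
Choose $C_2$ so that $\|\mu_0\|\le C_2\delta$. Define $\Delta_0=\mu_0-\bar\mu$ and $\Delta_j=\mu_j-\mu_{j-1}$ for $j\ge1$. Their sum is $\mu_J-\bar\mu$.

Both $\|S^i_0\|$ and $\mathbb E\|S^i_0\|^2$ are at most $Ch^{-p}$, and $\log N/(Nh^p)\le h^{2s}$. Bernstein's inequality therefore gives $\|\Delta_0\|\le Ch^s$, except with probability $N^{-d-5}$. The projection in step 2 can only reduce this error. For large $C_1$, the first condition in (3.6) follows.

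*Step 2: reversing time.* Let $\mathcal F$ be generated by the first two blocks and by stages $t+1,\dots,T$ of the third block. Then $\hat W_{t+1}$, $\phi$ and $\bar\mu$ are $\mathcal F$-measurable. By the Markov property, the third-block points $\xi^i_t$ are independent given $\mathcal F$, with densities
$$\frac{\pi_t(\cdot,\xi^i_{t+1})}{\int\pi_t(\xi',\xi^i_{t+1})\,d\xi'}\le M^2.$$
In particular, the $U_{j,l}$ are conditionally independent.

Since $\int|\mathcal K_{2^{-j}h}(\xi,\xi')|\,d\xi'\le C$, the vector $\mathbb E[S^i_j\mid\mathcal F]$ is a function of $\xi^i_{t+1}$ bounded by $C$. These vectors are independent across $i$ and have mean $\mu_j$. By Hoeffding's inequality, except with probability $N^{-d-5}$,
$$\max_{j,l}\|\mathbb E[U_{j,l}\mid\mathcal F]-\Delta_j\|\le C\frac{\log N}{\sqrt N}\le ae^{-(R_s+1)K}.$$
The last inequality holds for large $N$ if $(R_s+1)\kappa<\frac12-\frac{s}{2s+p}$.

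Call $(z,\xi)$ *good* if this bound holds and $\|\Delta_0\|\le a$. Goodness is $\mathcal F$-measurable. Since $\mathbb E[\|S^i_j\|^2\mid\mathcal F]\le C2^{jp}h^{-p}$, at a good pair we have
$$\mathbb E[\|U_{j,l}\|^2\mid\mathcal F]\le4a^2+C2^{jp}\frac{\log N}{Nh^p}\le\rho^2a^22^{jp},$$
with a constant $\rho\ge1+M$ independent of $\kappa$. Thus Lemma 4 applies conditionally on $\mathcal F$.

*Step 3: bias.* At a good pair, truncation changes the conditional mean of $Y$ by at most $ae^{CK}N^{-\gamma}$. This is at most $a/K$ for small $\kappa$ and large $N$. Lemmas 3 and 4, together with (3.2) and (3.9), give
$$|\mathbb E[\tilde Q_t(z,\xi)\mid\mathcal F]-Q_t(z,\xi)|\le\varepsilon_{t+1}+Cr_N.\tag{3.10}$$
At every pair, good or not, $\|\bar\mu-\theta\|\le C\delta$, and $|\bar Y|\le C\delta$ by (3.7). Therefore
$$|\tilde Q_t(z,\xi)-Q_t(z,\xi)|\le\varepsilon_{t+1}+C\delta.\tag{3.11}$$
Apply Fubini's theorem, Markov's inequality and a union bound. Except with probability $CN^{-3}$, for every $t$ and every $z\in\mathcal N_{t-1}$, the set of $\xi$ for which $(z,\xi)$ is not good has volume at most $1/N$.

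*Step 4: averaging.* Fix $z$ and $\xi_-$. For each cube $I$ of side $h$, put
$$Z_I=\int_I\bar Y(z,\xi)f_{t-1}(\xi\mid\xi_-)\,d\xi.$$
The dyadic partitions are nested. Given $\mathcal F$, the variable $Z_I$ therefore depends only on which points $\xi^i_t$ fall in $I$ and where they fall. Also $|Z_I|\le M^2aN^\gamma h^p$, and each cube has conditional probability at most $M^2h^p\le1/2$. Lemma 5 and (3.7) yield
$$\Big|\int\big(\tilde Q_t-\mathbb E[\tilde Q_t\mid\mathcal F]\big)(z,\xi)f_{t-1}(\xi\mid\xi_-)\,d\xi\Big|\le Cr_N,\tag{3.12}$$
except with probability $2\exp(-cN^\gamma/K^2)$.

For $t\ge3$, the density $f_{t-1}(\xi\mid\cdot)$ is Hölder with exponent $\min\{s,1\}$ and constant $C$. For $t=2$, there is only one value of $\xi_-$. A union bound over a net of polynomial size thus makes (3.12) simultaneous in $(t,z,\xi_-)$, except with probability $N^{-2}$.

*Step 5: recursion.* The integral in step 5 of the algorithm differs from $W_t(z,\xi_-)$ by
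$$\int(\tilde Q_t-Q_t)f_{t-1}+\int(\tilde Q_t-G_t)(\hat f_{t-1}-f_{t-1}).$$
By (3.10)–(3.12) and the volume bound, the first term has absolute value at most $\varepsilon_{t+1}+Cr_N$. By (3.11) and Lemma 2, the second has absolute value at most $C\delta(\varepsilon_{t+1}+T\delta)$. Since $W_t$ is $3M$-Lipschitz, extension from the net adds at most $6M/N$. With (3.2), this proves (3.8).

As $T\delta\le1$, iterating (3.8) gives $\varepsilon_2\le CTr_N$. Hoeffding's inequality on $\mathcal N_1$ and Lemma 2 give
$$\sup_x\Big|\bar G_2(x)-\int G_2(x,\cdot)f_1\Big|\le C\sqrt{\log N/N}\le r_N,$$
except with probability $N^{-2}$. Hence $\operatorname{Sub}(\hat x_1)\le2\sup|\hat F-F|\le CTr_N$. The failure probabilities, including that of $\mathcal E$, sum to less than $1/N$. ∎

## 4 Limits of Kernel and Regularization Schemes

We return to problem (2.2) with $T=3$, and write $y_j=y(\xi^j_3)$.

### 4.1 Weighted Scenario Trees

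A *weighted tree* assigns probability $1/N$ to each node $\xi^i_2$, and transition probability $\hat q_{ij}$ from $\xi^i_2$ to $\xi^j_3$. The probability vectors $\hat q_i$ may be arbitrary functions of $(\xi^1_2,\dots,\xi^N_2)$, but of nothing else. This includes nearest-neighbor weights, and the weights
$$\hat q_{ij}\propto\exp(-\|\xi^i_2-\xi^j_2\|/h)\tag{4.1}$$
of [9] with any preassigned bandwidth. The calculation in Lemma 1 shows that the tree has first-stage objective $(\beta-\hat V)w_1$, where
$$\hat V=\frac1N\sum_i|\hat y_i|,\qquad\hat y_i=\sum_j\hat q_{ij}y_j.$$

**Proposition 1** *For large $N$, every weighted tree has a three-stage instance on which its optimal decision satisfies $\operatorname{Sub}(\hat x_1)\ge cN^{-s/(2s+p)}$ with probability at least $1/24$.*

*Proof* In (2.3), take $1/h=\lceil N^{1/(2s+p)}\rceil$, so that $Na^2h^p\le1$. Put $V^\circ=a\|\psi\|_1/3$ and $\bar q=N^{-1}\sum_i\|\hat q_i\|$. Since $\xi_2$ is uniform, the law of $\bar q$ does not depend on $m_2$ or $\beta$. Expectations below are conditional on the second-stage observations.

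Suppose first that $\mathbb P(\bar q\ge V^\circ/8)\ge1/2$. Take $m_2=0$, so that $V=0$ and the $y_j$ are independent and uniform on $[-1,1]$. Then $\mathbb E\hat y_i^2=\|\hat q_i\|^2/3$ and $\mathbb E\hat y_i^4\le3(\mathbb E\hat y_i^2)^2$. Hölder's inequality gives $\mathbb E\hat V\ge\bar q/3$, and Minkowski's gives $\mathbb E\hat V^2\le\bar q^2/3$. By the Paley–Zygmund inequality, $\hat V\ge\bar q/6$ with conditional probability at least $1/12$. For $\beta=V^\circ/96$, the tree therefore chooses $w_1=1$ and loses $\beta$ with probability at least $1/24$.

Otherwise, draw the coefficients in (2.3) as independent uniform signs, so that $V=V^\circ$. With probability $1-o(1)$, each cube contains at most $2Nh^p$ observations. On that event, averaging over the signs and the third stage gives
$$\mathbb E\hat y_i^2\le\frac{\|\hat q_i\|^2}{3}+\frac{a^2}{9}\sum_I\Big(\sum_{j:\xi^j_2\in I}\hat q_{ij}\Big)^2\le\|\hat q_i\|^2.$$
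Thus $\mathbb E\hat V\le\bar q$. By Markov's inequality, $\hat V\le V^\circ/4$ with overall probability at least $1/4-o(1)$. For $\beta=V^\circ/2$, the tree then chooses $w_1=0$ and loses $V^\circ/2$. Some fixed choice of signs has at least this failure probability. ∎

### 4.2 Polyhedral Distributionally Robust Trees

The robust scheme of [9] replaces each expectation in the tree by its worst case over a polyhedron. At node $i$, this consists of the probability vectors $q$ satisfying
$$\sum_j\frac{|q_j-\hat q_{ij}|}{\sqrt{\hat q_{ij}}}\le\sqrt N\lambda,\qquad\max_j\frac{|q_j-\hat q_{ij}|}{\sqrt{\hat q_{ij}}}\le\lambda.\tag{4.2}$$
The factor $\sqrt N$ counts all observations, although the weights concentrate on about $Nh^p$ of them. This mismatch changes the rate.

**Proposition 2** *Fix $h_0,\lambda_0>0$. Use (4.1) and (4.2) with the scalings suggested in [9], namely $h=h_0N^{-1/(p+4)}$ and $\lambda=\lambda_0N^{-2/(p+4)}$. There are three-stage instances with independent stages on which, with probability tending to one, the robust decision satisfies*
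$$\operatorname{Sub}(\hat x_1)\ge c\,\tau_N,\qquad\tau_N=\min\{1,N^{\frac{p-4}{2p+8}}\}.$$
*For $p\ge4$, the instance does not depend on $N$. The constants may depend on $h_0$ and $\lambda_0$.*

*Proof* Let $n=N^{4/(p+4)}$, so that $\lambda=\lambda_0/\sqrt n$ and $\tau_N=\min\{1,\sqrt N/n\}$. Take $m_2\equiv\bar m\in[0,1/2]$. Then (A2) holds, the stages are independent, and $V=\bar m/3$.

Divide $\Xi$ into cubes of side $1/\lceil1/h\rceil$. By Chernoff's bound, the following holds with probability tending to one, uniformly in $\bar m$. Every cube contains at most $Cn$ points $\xi^j_2$. At least $k=\lceil cn\rceil$ of them have $y_j\ge1/2$, and at least $k$ have $y_j\le-1/2$.

Summing the exponential kernel over the cubes shows that each normalizing sum in (4.1) lies between $cn$ and $Cn$. Hence all weights are at most $C/n$, and $\hat q_{ij}\ge c_1/n$ when $\xi^i_2$ and $\xi^j_2$ share a cube. The upper bound on the weights uses only the second-stage counts. Conditioning on the second stage, Hoeffding's inequality gives, with probability tending to one,
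$$\max_i|\hat y_i-\bar m/3|\le C\sqrt{\log N/n}=o(\tau_N).\tag{4.3}$$

In the cube of node $i$, pair $k$ indices having $y_j\ge1/2$ with $k$ indices having $y_j\le-1/2$. Move mass $\epsilon\tau_N/n$ within each pair, all in the same direction. Each standardized change in (4.2) is at most $C\epsilon/\sqrt n$. Their sum is at most
$$C\epsilon\tau_N\sqrt n\le C\epsilon\sqrt{N/n}.$$
For a small constant $\epsilon\le c_1$, the new vector is nonnegative and satisfies (4.2). Its mean has moved by at least $c_2\tau_N$ in the chosen direction, where $c_2\le1/2$ does not depend on $\bar m$.

Now set $\bar m=c_2\tau_N$. By (4.3) and convexity, the ambiguity set at every second-stage node contains a vector with $\sum_jq_jy_j=0$. No position then has negative worst-case cost, so the robust first-stage objective is $\beta w_1$. For $\beta=\bar m/6$, the scheme chooses $w_1=0$ and loses $\bar m/6$. ∎

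*Remark 1* Let $p\ge4$. On the same instance, the variance-regularized objective of [9] is within $2\lambda$ of the unregularized one. By (4.3), it converges uniformly to $F$ in probability, so its decision is consistent. The two regularization schemes therefore have different limits. In particular, the one-sided comparison in [9, Proposition 1] cannot be strengthened to asymptotic equivalence at this radius.

## 5 Conclusion

Under (A1)–(A4) and for $3\le T\le N^\alpha$, the best possible first-stage guarantee has order $Tr_N$. For $s=2$, the horizon factor in [9] falls from $T^{3/2}$ to $T$. The sample rate improves on $N^{-2/(p+4)}$ by exactly $(\log N)^{(p+2)/(p+4)}$, a gain that weighted trees cannot achieve.

Algorithm 1 is a statistical construction, and we make no claim about its running time or its performance for moderate $N$. The guarantees concern the first-stage decision, not the regret of a complete policy. We have not determined the dependence on $d$ and $M$, or the rate for longer horizons.

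## A Proofs in Section 3

### A.1 Proof of Lemma 2

For $2\le t<T$, both $f_t$ and $\hat f_t$ are at least $M^{-2}$. Any two transition laws at the same stage thus share mass $M^{-2}$. Comparing (2.1) at two arguments and using (A3) and (A4), we obtain
$$\operatorname{osc}Q_t\le2M+M^2+(1-M^{-2})\operatorname{osc}Q_{t+1}.$$
Since $\operatorname{osc}Q_T\le2M$, it follows that $\operatorname{osc}Q_t\le M^2(2M+M^2)$. The same argument applies to $\hat Q_t$.

Backward induction shows that $\hat Q_t(\cdot,\xi)$ is convex. Its Moreau envelope is therefore convex and continuously differentiable, with gradient $N(x-x')$, where $x'$ is the minimizer defining it. For $x\in\mathcal Z_{t-1}$, comparison with $x'=x$ and (A4) give $N\|x-x'\|\le2M$ and
$$0\le\hat Q_t-G_t\le M^2/(2N).$$
This proves the deterministic assertions.

Before truncation, $\hat\pi_t$ has $O(b^{-2p})$ coefficients in a piecewise polynomial orthonormal basis. Each is an average of independent variables bounded by $Cb^{-p}$, with variance at most $M$. Apply Bernstein's inequality and a union bound over coefficients and stages. Except with probability $N^{-2}$, all coefficient errors are at most $C\sqrt{\log N/N}$. By (3.1),
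$$\|\hat\pi_t-\pi_t\|_\infty\le C\big(b^s+b^{-p}\sqrt{\log N/N}\big)\le C\delta.$$
Truncation does not increase this error. The two ratio bounds follow because all densities involved are bounded above and away from zero. Finally,
$$\|Q_t-\hat Q_t\|_\infty\le\|Q_{t+1}-\hat Q_{t+1}\|_\infty+C\delta\operatorname{osc}Q_{t+1}.$$
Summing over the stages gives $|Q_t-G_t|\le CT\delta$. ∎

### A.2 Proof of Lemma 4

By scaling, assume $a=1$. Then $\|\sum_j\Delta_j\|\le R_s$. Multiply $\varphi$ by a fixed smooth compactly supported function equal to one on the ball of radius $R_s$. The product $\varphi_1$ has Lipschitz constant and $L^1$ norm at most $C$.

Fix a real Schwartz function $\zeta$ with integral one whose Fourier transform is supported in the unit ball. Let $\varphi_2$ be the convolution of $\varphi_1$ with $K^{d+1}\zeta(K\,\cdot)$. Then $\|\varphi_2-\varphi_1\|_\infty\le C/K$ and
$$\varphi_2(u)=\int_{\|\omega\|\le K}\Phi(\omega)e^{\mathrm i\omega^\top u}\,d\omega,\qquad\int|\Phi|\le CK^{d+1}.$$
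Define
$$P_\omega(U)=\prod_{j=0}^J\ \sum_{k=0}^{k_j}\frac1{k!}\prod_{l=1}^k(\mathrm i\omega^\top U_{j,l}),\qquad Y=\operatorname{Re}\int\Phi(\omega)P_\omega(U)\,d\omega.$$

*Bias.* By independence, $\mathbb EP_\omega(U)=P_\omega(\mathbb EU)$. Write $P_\omega(\Delta)$ for the value at $U_{j,l}=\Delta_j$, and put $\epsilon=e^{-(R_s+1)K}$. Expand in the differences $\mathbb EU_{j,l}-\Delta_j$, bound each term by its absolute value, and extend the sums over $k$ to infinity. This gives
$$|P_\omega(\mathbb EU)-P_\omega(\Delta)|\le e^{KR_s}\big(e^{K(J+1)\epsilon}-1\big)\le CK(J+1)e^{-K}.$$
The $j$th factor of $P_\omega(\Delta)$ is the Taylor polynomial of degree $k_j$ for $e^{\mathrm i\omega^\top\Delta_j}$. Since $|\omega^\top\Delta_j|\le k_j/6$, its error is at most
$$\frac{(k_j/6)^{k_j+1}}{(k_j+1)!}\le2^{-k_j}.$$
The exponentials have modulus one, so (3.5) implies
$$\big|P_\omega(\Delta)-e^{\mathrm i\omega^\top\sum_j\Delta_j}\big|\le\prod_j(1+2^{-k_j})-1\le C(J+1)2^{-c\sqrt K}.$$
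Both errors remain $O(1/K)$ after multiplication by $\int|\Phi|$. This proves the bias bound.

*Second moment.* Put $B_j=\rho2^{j(p+s)/2}\ge1$. The $L^2$ norm of $\omega^\top U_{j,l}$ is at most $K\rho2^{jp/2}\le k_jB_j$. Independence, Minkowski's inequality and (3.5) yield
$$\|P_\omega(U)\|_{L^2}\le\prod_j\sum_{k\le k_j}\frac{(k_jB_j)^k}{k!}\le\prod_j(eB_j)^{k_j}\le e^{CK}.$$
Integrating against $|\Phi|$ completes the proof. ∎

### A.3 Proof of Lemma 5

We use the duality between entropy and Brascamp–Lieb inequalities [2]. Consider first one point $X$ with law $P$. Let $P'$ have a bounded density with respect to $P$, and let $P_I,P'_I$ be the corresponding laws of $X_I$. Cells with $P(I)=0$ can be ignored. Put
$$\Theta(x)=x\log x-x+1,\qquad D_I=\int_I\Theta(dP'/dP)\,dP.$$
The relative entropies satisfy $\mathrm{KL}(P'\|P)=\sum_ID_I$ and
$$\mathrm{KL}(P'_I\|P_I)=D_I+(1-P(I))\,\Theta\Big(\frac{1-P'(I)}{1-P(I)}\Big).$$
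Since $\Theta(x)\le(x-1)^2$ and $P(I)\le1/2$, the last term is at most $2(P'(I)-P(I))^2$. Jensen's inequality gives
$$D_I\ge P(I)\,\Theta\big(P'(I)/P(I)\big)\ge\tfrac12(P'(I)-P(I))^2.$$
The second inequality holds because $x\mapsto P(I)\Theta(x/P(I))$ has second derivative at least one on $(0,1]$ and attains its minimum, zero, at $P(I)$. Therefore
$$\sum_I\mathrm{KL}(P'_I\|P_I)\le5\,\mathrm{KL}(P'\|P).$$

Given bounded functions $L_I$, take $dP'/dP$ proportional to $\exp\sum_IL_I(X_I)$. The variational formula for relative entropy gives
$$\log\mathbb Ee^{\sum_IL_I(X_I)}=\sum_I\mathbb E_{P'}L_I(X_I)-\mathrm{KL}(P'\|P)\le\frac15\sum_I\log\mathbb Ee^{5L_I(X_I)}.$$
Apply this inequality successively to $X^n,\dots,X^1$, holding the remaining points fixed. For every real $\tau$, we obtain
$$\mathbb Ee^{\tau\sum_I(Z_I-\mathbb EZ_I)}\le\prod_I\big(\mathbb Ee^{5\tau(Z_I-\mathbb EZ_I)}\big)^{1/5}\le e^{5|\mathcal I|B^2\tau^2/2},$$
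where the last step is Hoeffding's lemma. Chernoff's bound gives the claim. ∎
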